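# Feynman Rules for Wide Neural Networks with ReLU and Other Non-Smooth Activations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove the conjectures of Dyer and Gur-Ari and of Andreassen and Dyer on the width scaling of correlation functions, with no smoothness assumption on the activation. The result holds at any fixed depth and any fixed inputs. It covers ReLU, convolutions, skip connections, max pooling, sparse wiring, and symmetric non-Gaussian weights with a bounded density and finite moments. It follows from a stronger bound on all joint cumulants. We also show that fully-connected networks with piecewise linear activations obey the sharper Feynman rules of deep linear networks, which explains an empirical observation of Aitken and Gur-Ari.

## 1 Introduction

The parameter derivatives of a wide random neural network appear to follow a simple counting rule, found by Dyer and Gur-Ari [6]. Take $m$ derivative tensors of the network, sum their indices in pairs, and average over the initialization. The result is called a *correlation function*. Suppose that the contraction has $n_e$ connected pieces with an even number of tensors and $n_o$ with an odd number. They conjectured that at width $n$ the correlation function is
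$$O\big(n^{\,n_e+n_o/2-m/2}\big).\tag{1}$$
This one rule gives the size of the Neural Tangent Kernel (NTK) [12] and of all higher kernels of the neural tangent hierarchy [6, 11].

The bound was proved in [6] for deep linear networks, for one hidden layer with a smooth activation, and for ReLU networks when all inputs are equal. Aitken and Gur-Ari [2] proved it for polynomial activations. Andreassen and Dyer [3] extended the conjecture to convolutional and residual networks and proved the linear and smooth one-hidden-layer cases. For ReLU, there are results on particular contractions: low moments of the NTK and of its first update at one input [10], and the star-shaped contractions that occur in a Taylor expansion along the gradient [14]. Perturbative recursions for NTK statistics are developed in [8, 16]. The rigorous finite-width results of [1, 9, 15] address outputs or input derivatives. To our knowledge, (1) has remained open for deep ReLU networks at distinct inputs.

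The experiments raise a second question. For ReLU and the hard sigmoid, some correlation functions are smaller than (1) predicts, and every exponent measured in [2] agrees with that of a deep *linear* network. It was not known whether this reflects a general law.

We answer both questions. The bound (1) needs only polynomial growth of the activation and of the functions used as its derivatives. For piecewise linear activations, the exponent of the linear network is always an upper bound, and ReLU attains it.

The main obstacle is the dependence between the weights and the gates $\sigma'(z)$. Wick's formula, which underlies [2, 3, 6], applies to polynomials. Taylor expansion and integration by parts require bounded higher derivatives, which a gate does not have. For the same reason, the non-Gaussian limit theorem of [7] assumes smooth nonlinearities. At a single input a sign symmetry decouples ReLU gates from weights [10], but this fails at several inputs. We instead expand the *density* of the pre-activations, so that the activation is never differentiated. This works even when the covariance is singular, because with overwhelming probability the finite network has exactly the same linear degeneracies as its limit.

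**Summary of contributions.** We show that a joint cumulant of connected contractions with $m$ tensors in total is $O(n^{1-m/2})$. For densely wired networks it has an asymptotic expansion in $1/n$ (Theorem 3.4). This implies the conjectures of [3, 6] (Corollary 3.5) and the $O(1/n)$ variance of the NTK predicted in [3] (Corollary 4.1). For fully-connected ReLU networks we find the exact exponent, in the worst case over inputs, of every correlation function (Theorem 3.7).

### 1.1 Notations

We write $[N]=\{1,\dots,N\}$. A function is *tame* if it is Borel measurable and bounded by a polynomial. We write $Y=O_*(\varepsilon)$ if $\|Y\|_{L^p}=O(\varepsilon)$ for every finite $p$. Joint cumulants are denoted by $\kappa(\cdot)$, and conditional ones by $\kappa(\cdot\mid\mathcal G)$.

Asymptotic notation refers to large width. Implied constants never depend on the wiring of the network or on channel indices. They may depend on everything else, including the depth and the inputs.

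## 2 Neural networks and their correlation functions

### 2.1 Defining the networks

A network consists of $N$ channels and an output index $o$. Channels communicate only through weighted sums. Within a channel, any computation of fixed size is allowed.

**Definition 2.1 (Wiring and width).** A *wiring* assigns a nonempty set $S_i^\ell\subseteq[N]$ to each $(\ell,i)\in[L]\times[N]$ and to $(\ell,i)=(L+1,o)$. Its *width* is $n=\min|S_i^\ell|$. It is *dense* if every $S_i^\ell$ equals $[N]$, in which case $n=N$.

Measuring width by the smallest in-degree follows Zhu, Liu and Belkin [18]. We put $A^\ell_{ij}=\mathbf 1\{j\in S_i^\ell\}/|S_i^\ell|$, so that
$$\sum_jA^\ell_{ij}=1,\qquad 0\le A^\ell_{ij}\le 1/n.\tag{2}$$

**Definition 2.2 (Network).** Each channel $j$ has a vector $u_j$ of private parameters. The pre-activations and the output are
$$z_i^\ell(x)=\sum_{j\in S_i^\ell}\sum_a (A^\ell_{ij})^{1/2}\,W^\ell_{ija}\;\phi^\ell_a\big(x,u_j,z_j^1(x),\dots,z_j^{\ell-1}(x)\big),\qquad f(x)=z_o^{L+1}(x).\tag{3}$$
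The index $a$, called the *tap*, ranges over a fixed finite set. The vectors $u_j$ and $z_j^\ell(x)$ have fixed dimensions, and $f(x)$ is a scalar. The maps $\phi^\ell_a$ do not depend on the wiring. The parameter vector $\theta$ collects all $u_j$ and $W^\ell_{ija}$.

The private parameters hold first-layer weights and biases. For example, if the $u_j$ are the rows of $U$, we obtain the fully-connected network
$$f(x)=n^{-1/2}W^{L+1}\sigma\big(n^{-1/2}W^L\cdots\sigma(n^{-1/2}W^1\sigma(Ux))\big).\tag{4}$$
Appendix A gives further examples.

### 2.2 Organizing derivatives into clusters

We assume that each $\phi^\ell_a$ comes with *specified* partial derivatives of every order in $(u,z)$. The tensors $\partial^kf(x)/\partial\theta^{\mu_1}\cdots\partial\theta^{\mu_k}$, $k\ge0$, are computed from them by the product and chain rules, as in automatic differentiation.

For a piecewise smooth activation we use the ordinary derivatives, with any values at the kinks. The tensors then agree with the classical ones whenever no activation is evaluated at a kink. For ReLU, $\sigma'$ is a step function and $\sigma''=0$.

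**Definition 2.3 (Clusters and correlation functions).** Consider a product of derivative tensors at fixed inputs, with all indices summed in pairs over all parameters. Join two tensors if they share an index. The product is a *cluster* if the resulting graph is connected, and its *size* is the number of tensors. A *correlation function* is an expectation $\mathcal C=\mathbb E[X_1\cdots X_k]$ of a product of clusters.

Thus $f(x)$ is a cluster of size one, and the NTK $\Theta(x,x')=\langle\nabla f(x),\nabla f(x')\rangle$ is a cluster of size two.

## 3 Width scaling without smoothness

We work under three assumptions.

**Assumption 3.1.** For each input $x$, the maps $\phi^\ell_a$ and all their specified derivatives are tame functions of $(u,z)$.

No relation between a map and its specified derivatives is required. In particular, a sign activation with a surrogate gradient is allowed.

**Assumption 3.2.** The weights $W^\ell_{ija}$ are i.i.d. Their law is symmetric and has variance one, a bounded density, and finite moments of all orders. The $u_j$ are i.i.d., independent of the weights, and have finite moments of all orders.

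This includes Gaussian, truncated Gaussian and uniform initializations.

**Assumption 3.3.** There is a constant $c$ such that $N\le n^c$.

**Theorem 3.4 (Scaling of cumulants).** *Suppose that Assumptions 3.1–3.3 hold. Let $X_1,\dots,X_k$ be clusters of total size $m$. If $m$ is odd, then $\kappa(X_1,\dots,X_k)=0$. If $m$ is even, then*
$$\kappa(X_1,\dots,X_k)=O\big(n^{1-m/2}\big).$$
*For dense wiring there are constants $b_0,b_1,\dots$ such that, for every $M$,*
$$\kappa(X_1,\dots,X_k)=n^{1-m/2}\Big(\sum_{r<M}b_rn^{-r}+O(n^{-M})\Big).$$

There is no condition on the inputs. They may be repeated, antipodal or linearly dependent.

**Corollary 3.5 (The conjectures of [3, 6]).** *Under the same assumptions, a correlation function with $n_e$ clusters of even size, $n_o$ clusters of odd size and $m$ tensors in total satisfies (1).*

*Proof.* Write $\mathbb E[X_1\cdots X_k]$ as a sum, over partitions of $[k]$, of products of cumulants. A partition contributes only if each block has even total size. Each block then contains an even cluster or at least two odd ones, so there are at most $n_e+n_o/2$ blocks. A partition with $b$ blocks contributes $O(n^{b-m/2})$. ∎

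We now turn to the sharper rule. The following diagrams are those of [6] for linear networks, written as sequences of matchings.

**Definition 3.6 (Feynman exponent).** Let $\mathcal C$ be a correlation function of (4), with tensors numbered $1,\dots,m$. A *Feynman diagram* is a sequence $\pi=(\pi_0,\dots,\pi_{L+1})$ of perfect matchings of $[m]$ such that two tensors sharing $t$ indices are matched in at least $t$ of them. There is no Feynman diagram if a tensor is contracted with itself.

Let $v_\ell(\pi)$ be the number of connected components of the graph $\pi_\ell\cup\pi_{\ell+1}$ on $[m]$. Put
$$s_*(\mathcal C)=\max_\pi\ \sum_{\ell=0}^Lv_\ell(\pi)-\frac{(L+1)m}{2}.$$

**Theorem 3.7 (Piecewise linear networks follow the linear rules).** *Consider the network (4) under Assumption 3.2, with the entries of $U$ i.i.d. with the same law as the other weights. Let $\sigma$ be piecewise linear with finitely many pieces, with $\sigma^{(k)}=0$ for $k\ge2$. If $\mathcal C$ has no Feynman diagram, then $\mathcal C=0$. Otherwise:*

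1. *For all inputs, $\mathcal C=O(n^{s_*(\mathcal C)})$.*
2. *Suppose that $\sigma(z)=\alpha z$ for $z\ge0$ and $\sigma(z)=\beta z$ for $z<0$, with $(\alpha,\beta)\ne(0,0)$. If all inputs equal some $x\neq0$, then $\mathcal C\ge b\,n^{s_*(\mathcal C)}$ for a constant $b>0$.*

The proof is in Appendix C. The theorem shows that linear, ReLU and leaky ReLU networks have the same worst-case exponent for every correlation function.

**Comparison with experiments.** Let $L\ge1$ and consider
$$\mathcal C=\mathbb E\,\nabla^3f(x_1)\big[\nabla f(x_2),\nabla f(x_3),\nabla f(x_4)\big].$$
The rule (1) gives the exponent $-1$. A Feynman diagram must use all three perfect matchings of $[4]$, so the matching changes at least twice. Each change lowers $v_\ell$ from two to one, and hence $s_*=-2$. The exponents measured in [2] are $-0.99$ for tanh, $-2.00$ for ReLU and $-2.01$ for the hard sigmoid.

**The expansion can fail for weights without a density.** Take (4) with $L=1$, scalar input $x=1$, ReLU with $\sigma'(0)=0$, and all parameters uniform on $\{\pm1\}$. Let $R\sim\mathrm{Bin}(n,1/2)$ count the active first-layer neurons. The output weights contribute $1/4$ to $\mathbb E\,\Theta(x,x)$. Each of the other two layers contributes $\mathbb E[(R/n)\,\mathbb P(z^1_1>0\mid R)]$. Now $\mathbb P(z_1^1=0\mid R)$ is zero for odd $R$ and is asymptotic to $\sqrt{2/(\pi R)}$ for even $R$. Therefore
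$$\mathbb E\,\Theta(x,x)=\frac34-\frac{1+o(1)}{2\sqrt{\pi n}},$$
which has no expansion in integer powers of $1/n$.

### 3.1 Proof sketch of Theorem 3.4

The chain rule writes a cluster as a sum over connected graphs. Vertices are channels and carry tame functions. Some edges carry a weight, and the others carry only a power of $A^\ell_{ij}$. A related representation by forests is used in [2] for polynomial activations.

We integrate out the layers from the output downward using the law of total cumulance, as Hanin [9] does for cumulants of outputs. Given the lower layers, the rows of a weight matrix are independent. It therefore suffices to understand
$$\mathbb E\big[W_{j_1}\cdots W_{j_s}\,\psi(z)\big],$$
where $z$ is the pre-activation computed by one row and $\psi$ is merely tame.

Lemma F.1 expands this quantity to any order by the Fourier method for Edgeworth expansions [4]. Every derivative falls on a Gaussian density. A weight that is not grouped with another weight gains a factor $(A^\ell_{ij})^{1/2}$, so every edge ends with at least one full power of $A^\ell_{ij}$.

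The Gaussian density lives on the range of the limiting covariance. Lemma F.2 shows that the finite network stays in that subspace. This is a quantitative form of Yang's rank stability [17].

What remains are deterministic sums over connected graphs. Along a spanning tree, the in-degree of a neuron cancels its normalization, as in [18]. Every other edge costs a factor $1/n$. Appendix B gives the full proof.

## 4 Relation to the neural tangent hierarchy

The kernels of the hierarchy are defined by $\Theta_1=f$ and
$$\Theta_{s+1}(x_1,\dots,x_{s+1})=\langle\nabla\Theta_s(x_1,\dots,x_s),\nabla f(x_{s+1})\rangle.$$
Thus $\Theta_2=\Theta$, and each $\Theta_s$ is a finite sum of clusters of size $s$.

**Corollary 4.1.** *Under Assumptions 3.1–3.3, at initialization,*
$$\Theta_s=O_*\big(n^{-\lfloor (s-1)/2\rfloor}\big),\qquad \operatorname{Var}\Theta(x,x')=O(1/n).$$
*For dense wiring and any finite set of inputs, the matrix $\sqrt n\,(\Theta-\mathbb E\Theta)$ converges in distribution to a centered, possibly degenerate, Gaussian matrix.*

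*Proof.* Apply Corollary 3.5 to the even powers of a cluster of size $s$. Its $L^p$ norms are $O(n^{1-s/2})$ for even $s$ and $O(n^{(1-s)/2})$ for odd $s$.

By Theorem 3.4, a cumulant of order $k$ of the entries of $\Theta$ is $O(n^{1-k})$. After scaling by $\sqrt n$, the cumulants with $k\ge3$ tend to zero. For dense wiring, those with $k=2$ converge. The method of moments finishes the proof. ∎

**Initialization and training.** For a smooth network, the $\Theta_s$ determine the time derivatives of the NTK under gradient flow. For ReLU they do not record the switching of gates. Corollary 4.1 therefore does not by itself bound the movement of the NTK of a ReLU network during training.

## 5 Discussion and future directions

We have shown that the counting rule (1) holds without any regularity of the activation beyond polynomial growth. The required smoothing comes from the law of the weights. When the second derivative of the activation vanishes, the chain rule produces only paths, and the rule improves to that of a linear network.

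Several questions remain. Our constants depend on the inputs through the smallest nonzero eigenvalues of the limiting covariances, and we do not know whether the bounds for ReLU are uniform over bounded inputs. We have not decided whether (1) holds for ReLU with $\pm1$ weights, although the expansion in $1/n$ fails there. Weights shared across depth, layer normalization and attention lie outside Definition 2.2.

# Appendix

**Notations for states.** Fix the finitely many inputs that occur in the clusters. Let $z_i^\ell$ be the vector obtained by stacking $z_i^\ell(x)$ over these inputs. The *state* of channel $i$ is $\zeta_i^\ell=(u_i,z_i^1,\dots,z_i^\ell)$. Stacking $\phi^\ell_a$ in the same way gives tame maps $h_a^\ell$ with
$$z_i^\ell=\sum_{j,a}(A^\ell_{ij})^{1/2}\,W^\ell_{ija}\,h^\ell_a(\zeta_j^{\ell-1}).\tag{5}$$
Let $\mathcal G_\ell$ be generated by the $u_j$ and $W^1,\dots,W^\ell$, and let $\mathcal G_{-1}$ be trivial. Let $\lambda_r$ be the $r$-th cumulant of a weight. Then $\lambda_2=1$, and $\lambda_r=0$ for odd $r$.

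**Standard facts.** We use three classical results, also in their conditional forms. All variables have finite moments of every order.

*Total cumulance* [5]. For $\mathcal G\subseteq\mathcal G'$, with the sum over partitions $\rho$ of $[k]$,
$$\kappa(X_1,\dots,X_k\mid\mathcal G)=\sum_\rho\kappa\Big(\kappa(X_t:t\in B\mid\mathcal G'):B\in\rho\ \Big|\ \mathcal G\Big).\tag{6}$$

*Cumulants of products* [13]. Let $I_1,\dots,I_k$ be disjoint nonempty sets. A partition $\rho$ of their union is *linking* if no union of some but not all of the $I_t$ is a union of blocks of $\rho$. Then
$$\kappa\Big(\prod_{v\in I_1}Y_v,\dots,\prod_{v\in I_k}Y_v\Big)=\sum_{\rho\text{ linking}}\ \prod_{B\in\rho}\kappa(Y_v:v\in B).\tag{7}$$

*Marcinkiewicz–Zygmund inequality.* Let the $Y_j$ be independent and centered given some $\sigma$-field. For deterministic $\alpha_j$ and $p\ge2$,
$$\Big\|\sum_j\alpha_jY_j\Big\|_{L^p}\le C_p\Big(\sum_j\alpha_j^2\Big)^{1/2}\max_j\|Y_j\|_{L^p}.\tag{8}$$

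By (2), (5), (8) and induction on $\ell$, every state satisfies $\zeta_i^\ell=O_*(1)$.

## A Examples of networks

**Fully-connected networks.** Take one tap, $\phi^1=\sigma(u_j\cdot x)$, and $\phi^\ell=\sigma(z_j^{\ell-1})$ for $\ell\ge2$. Dense wiring gives (4). A hidden bias is a further coordinate of $u_j$, added inside $\sigma$.

**Convolutional networks.** The coordinates of $z_j^\ell(x)$ are spatial positions, and $u_j$ contains the first filter of channel $j$. For a convolution, $a$ is a position in the filter and $\phi^\ell_a$ is the correspondingly shifted activation map, times a constant. For a dense layer or readout after flattening, $a$ is a spatial position.

**Skip connections and pooling.** An identity skip connection adds an earlier activation of the same channel. Average pooling and max pooling also act within a channel. All of these can be absorbed into $\phi^\ell_a$, which may depend on the entire earlier state. Hence Definition 2.2 contains the architectures of [3].

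**Sparse layers and unequal widths.** These correspond to other choices of the sets $S_i^\ell$. A narrower layer is one in which some channels are never read.

## B Proof of Theorem 3.4

**Definition B.1 (Diagrams).** A *diagram of level* $\ell\in\{-1,0,\dots,L+1\}$ is a finite directed multigraph, with loops allowed, together with the following data.

- There is a root. No edge enters it, and every vertex can be reached from it.
- Each edge $e$ has a layer $\ell_e\in[L+1]$, which equals $L+1$ exactly when $e$ leaves the root.
- Each edge is either *bare*, with an integer multiplicity $k_e\ge1$, or *loaded*, with $k_e=1/2$ and a tap $a_e$. Loaded edges have $\ell_e\le\ell$.
- Each non-root vertex $v$ carries a tame function $\psi_v$ of the state $\zeta^{\min(\ell,L)}$. If $\ell=-1$, it carries a constant.

The *value* of the diagram is
$$\sum_{(i_v)}\ \prod_{e=(v,w)}\big(A^{\ell_e}_{i_vi_w}\big)^{k_e}\prod_{e=(v,w)\text{ loaded}}W^{\ell_e}_{i_vi_wa_e}\ \prod_v\psi_v(\zeta_{i_v}).$$
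Here the root has index $o$, and the other indices range freely over $[N]$. We use the same symbol for a diagram and its value.

A diagram is *connected* if deleting the root leaves a connected undirected graph. Its *size* is $2\sum k_e$, summed over the edges leaving the root. The *union* of several diagrams identifies their roots.

We modify diagrams by three moves, during which the vertex functions may change.

- **(M1)** Identify two non-root vertices.
- **(M2)** Replace a nonempty set $B$ of loaded edges, all with the same layer, tail and head, by one bare edge. Its multiplicity is an integer at least $|B|/2$, and equals $|B|/2$ if the tail is the root.
- **(M3)** Add a new vertex and a bare edge to it from a non-root vertex.

These moves preserve size, connectedness and reachability from the root. In the next two lemmas, the diagrams and their vertex functions do not depend on the wiring.

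**Lemma B.2.** *A cluster of size $m$ is a finite sum of connected diagrams of level $L+1$ and size $m$.*

The proof is in Appendix D.

**Lemma B.3.** *Let $H_1,\dots,H_k$ be connected diagrams of level $\ell\ge0$, and let $M>0$. Up to an error $O_*(n^{-M})$, the cumulant $\kappa(H_1,\dots,H_k\mid\mathcal G_{\ell-1})$ is a finite sum of connected diagrams of level $\ell-1$. Each is obtained from the union of $H_1,\dots,H_k$ by (M1)–(M3). For $\ell=L+1$ there is no error.*

The proof is in Appendix E.

**Lemma B.4.** *If a diagram has $V$ non-root vertices and only bare edges, then*
$$\sum_{(i_v)}\prod_{e=(v,w)}\big(A^{\ell_e}_{i_vi_w}\big)^{k_e}\le n^{V-\sum_ek_e},$$
*with equality for dense wiring.*

*Proof.* Choose a spanning tree directed away from the root. Keep one factor $A$ from each of its $V$ edges, and bound each of the other $\sum_ek_e-V$ factors by $1/n$. Sum over the indices, starting from the leaves. By (2), each sum equals one. For dense wiring every factor $A$ equals $1/n$. ∎

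*Proof of Theorem 3.4.* We prove the following by downward induction on $\ell$. For every nonempty $B\subseteq[k]$ and every $M$, the cumulant $\kappa(X_t:t\in B\mid\mathcal G_\ell)$ equals a finite sum of connected diagrams of level $\ell$, up to $O_*(n^{-M})$. Each diagram arises by (M1)–(M3) from a union of diagrams of Lemma B.2, one for each $t\in B$.

For $\ell=L+1$ the clusters are $\mathcal G_\ell$-measurable. The cumulant is $X_t$ if $B=\{t\}$ and zero otherwise, so Lemma B.2 applies.

To pass from $\ell$ to $\ell-1$, use (6) with $\mathcal G'=\mathcal G_\ell$ and $\mathcal G=\mathcal G_{\ell-1}$. By Lemma B.2 and Assumption 3.3, the clusters and their conditional cumulants are $O_*(n^C)$ for a fixed $C$. By multilinearity and Hölder's inequality, replacing the inner cumulants by sufficiently accurate expansions causes an error $O_*(n^{-M})$. Lemma B.3 then completes the step.

At level $L$ the expansion is exact and all root edges are bare, so every diagram has even size. Hence $\kappa(X_t:t\in B\mid\mathcal G_L)=0$ whenever $B$ has odd total size. If $m$ is odd, every partition in (6) has such a block, and the cumulant vanishes.

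Let $m$ be even. At level $-1$, each diagram is a constant times the sum in Lemma B.4. Its root edges have total multiplicity $m/2$. Since it is connected, it has at least $V-1$ other edges. Therefore
$$V-\sum_ek_e\le1-m/2,$$
which proves the bound. For dense wiring each diagram is exactly a constant times an integer power of $n$. As $M$ is arbitrary, this gives the expansion. ∎

## C Proof of Theorem 3.7

We use the trees of Appendix D. Since $\sigma''=0$, a vertex function can be differentiated at most once. The tree of tensor $t$ is therefore a path. Its edges have layers $L+1,L,\dots$, and it may stop before reaching layer $1$. Call the head of its edge of layer $\ell$ the vertex $(t,\ell-1)$. A derivative with respect to $U$ marks the vertex $(t,0)$, and we regard it as a mark in layer $0$.

Each path has at most one mark in each layer. Hence the contractions form a partial matching of $[m]$ in each layer. If $m$ is even, these matchings can be completed to a Feynman diagram. If $m$ is odd, then $\mathcal C=0$ by Theorem 3.4. So $\mathcal C=0$ when there is no Feynman diagram.

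**Upper bound.** For a sequence $\pi=(\pi_0,\dots,\pi_{L+1})$ of *partial* matchings, define $v_\ell(\pi)$ as before. Let $e_\ell(\pi)$ be the number of pairs of $\pi_\ell$ plus the number of its unmatched points. Put
$$s(\pi)=\sum_{\ell=0}^Lv_\ell(\pi)-\sum_{\ell=1}^{L+1}e_\ell(\pi).$$
For perfect matchings, this is the quantity maximized in Definition 3.6.

Expand $\mathcal C$ into cumulants and apply Appendix B. Up to $O(n^{-M})$, we get finitely many terms of order $O(n^{V-\sum k_e})$. Each belongs to a diagram $H$, possibly disconnected, obtained from the $m$ contracted paths by (M1)–(M3).

We associate a sequence $\pi$ with $H$. Split each set $B$ used in (M2) into pairs and at most one single edge. Let $\pi_\ell$ consist of these pairs in layer $\ell$, together with the contractions in layer $\ell$. The sets $B$ at the root are even, so $\pi_{L+1}$ is perfect. We claim that
$$V-\sum_ek_e\le s(\pi).\tag{9}$$
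This follows from four observations.

- Vertices $(t,\ell)$ in the same component of $\pi_\ell\cup\pi_{\ell+1}$ are identified in $H$.
- A contracted pair of edges has multiplicity one. A set $B$ receives multiplicity at least $\lceil|B|/2\rceil$, which is its number of pairs and single edges.
- If path $t$ has no edge in layer $\ell\ge1$, then $t$ adds one to both $e_\ell$ and $v_{\ell-1}$. These cancel.
- Each move (M3) adds one vertex and at least one to $\sum k_e$.

It remains to complete $\pi$ without decreasing $s(\pi)$. Let $\ell\le L$ be the largest layer in which $\pi_\ell$ is not perfect. Since $\pi_{\ell+1}$ is perfect, each component of $\pi_\ell\cup\pi_{\ell+1}$ has even cardinality. It therefore contains an even number of points unmatched in $\pi_\ell$.

Match two such points from the same component. This leaves $v_\ell$ unchanged. If $\ell\ge1$, it lowers $e_\ell$ by one and lowers $v_{\ell-1}$ by at most one. If $\ell=0$, no other term changes. Repeating this step produces a Feynman diagram, so $s(\pi)\le s_*(\mathcal C)$. Together with (9), this proves part 1.

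**Lower bound.** We use the sign symmetry available at a single input, as in [6, 10]. Since $\sigma(z)=\sigma'(z)z$, the output is $n^{-(L+1)/2}$ times a sum over full paths. Each path contributes its weights, the factor $u_j\cdot x$ at its last vertex, and the gates $\sigma'$ along it. Derivatives act only on the weights and on $u_j$.

Thus $n^{(L+1)m/2}\,\mathcal C$ is a sum of expectations. The sum runs over assignments of contractions to layers and over compatible $m$-tuples of paths. Each contraction removes two copies of one weight, or replaces $(u_j\cdot x)^2$ by $\|x\|^2$.

We evaluate each expectation from the top layer down. The output weights give zero unless every top neuron lies on an even number of paths. Suppose that a neuron lies on an even number $k>0$ of paths. The monomial $P$ in its incoming weights then has even degree. Reversing the signs of these weights preserves $P$ and reverses the pre-activation $z$. Conditionally on the lower layers, and provided $z\ne0$ almost surely, this gives
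$$\mathbb E[P\,\sigma'(z)^k]=\tfrac12(\alpha^k+\beta^k)\,\mathbb E[P].$$

The proviso holds whenever the product of the lower gates is nonzero, which is the only case that contributes. Indeed, $u_j\cdot x\neq0$ almost surely. A nonzero pre-activation with a nonzero gate gives a nonzero activation, and this makes all pre-activations of the next layer nonzero almost surely.

Now $\mathbb E[P]$ vanishes unless every weight has an even exponent, and is positive in that case. When this holds throughout a layer, each neuron of the layer below again lies on an even number of paths. In the first layer, the same argument applies to an even power of $u_j\cdot x$.

Hence every expectation is nonnegative. It is at least a positive constant when every edge is used by an even number of paths. A Feynman diagram $\pi$ supplies an assignment of the contractions and $n^{\sum_\ell v_\ell(\pi)}$ such tuples, by choosing one neuron for each component of each $\pi_\ell\cup\pi_{\ell+1}$. This proves part 2. ∎

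## D Proof of Lemma B.2

We first show that $\partial^kf(x)/\partial\theta^{\mu_1}\cdots\partial\theta^{\mu_k}$ is a finite sum of *marked trees*. A marked tree is a diagram that is a tree, has exactly one root edge, and has only loaded edges. Its vertex functions are specified derivatives, of order zero or more, of components of the maps $\phi^\ell_a$. In addition, each index $\mu_t$ marks one edge or one non-root vertex.

- On a marked edge, the weight is replaced by the indicator that $\mu_t$ is the index of that weight. An edge has at most one mark.
- A mark on a vertex $v$ inserts the indicator that $\mu_t$ is the index of a given coordinate of $u_{i_v}$.

For $k=0$ this is (3). Now differentiate a marked tree by the product rule. Differentiating the weight of an unmarked edge marks that edge. Differentiating $\psi_v$ through $u_{i_v}$ marks $v$.

Differentiating $\psi_v$ through a component of $z^\ell_{i_v}$ replaces $\psi_v$ by a specified derivative and multiplies it by the derivative of that component. By (3), the component is a sum over taps of one loaded edge of layer $\ell$, from $v$ to a new vertex. The derivative either marks this edge or falls on the function at the new vertex. That function involves only layers below $\ell$, so the recursion ends. This proves the claim.

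Next, multiply the trees of the $m$ tensors and sum over a shared index. The sum vanishes unless its two marks refer to the same layer and tap, or to the same private coordinate. In the first case, it identifies the two tails and the two heads. The two factors $A^{1/2}$ combine into one bare edge of multiplicity one. In the second case, it identifies the two marked vertices.

In both cases a non-root vertex of one tree is identified with a non-root vertex of the other. Each tree stays connected when its root is deleted, and the cluster is connected. So the resulting diagram is connected. The total multiplicity at the root remains $m/2$. ∎

## E Proof of Lemma B.3

By multilinearity, we may fix the indices $(i_v)$ in the union of the diagrams and take all $\mathcal G_{\ell-1}$-measurable factors out of the cumulant. We need only consider indices for which all factors $A$ are nonzero.

**The case $\ell=L+1$.** Only the weights on loaded root edges remain. If some $H_t$ has no such edge, then either $k\ge2$ and the cumulant is zero, or $k=1$ and $H_1$ already has level $L$.

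Otherwise, apply (7) to these weights. A block $B$ contributes $\lambda_{|B|}$ if all its edges carry the same weight, and zero if not. So $|B|$ is even, the heads of its edges are identified, and the edges become one bare edge of multiplicity $|B|/2$. These are moves (M1) and (M2). The result is connected because the partition is linking.

**The case $0\le\ell\le L$.** For each non-root vertex $v$, let $Y_v$ be the product of $\psi_v(\zeta^\ell_{i_v})$ and the weights on the loaded edges of layer $\ell$ leaving $v$. Given $\mathcal G_{\ell-1}$, it depends only on row $i_v$ of $W^\ell$. If $\ell=0$, it depends only on $u_{i_v}$.

Apply (7) to the $Y_v$. By independence, the cumulant of a block vanishes unless $i_v$ is constant on that block. So we identify the vertices of each block by (M1). Since the partition is linking, the diagram becomes connected. If $\ell=0$, the cumulants of the blocks are constants and we are done.

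Let $\ell\ge1$, and consider a block with common index $i$. Write its cumulant as a linear combination of products of conditional moments, with each $Y_v$ occurring once in each product. Every moment has the form
$$\mathbb E\big[W^\ell_{ij_1a_1}\cdots W^\ell_{ij_sa_s}\,\psi(\zeta_i^{\ell-1},z_i^\ell)\ \big|\ \mathcal G_{\ell-1}\big]\tag{10}$$
with $\psi$ tame. On the event $\Omega_\ell$ of Lemma F.2, we can apply Lemma F.1 with
$$K=K^\ell,\qquad g_{ja}=(A^\ell_{ij})^{1/2}\,h_a^\ell(\zeta_j^{\ell-1}).$$
Replace (10) by the resulting approximation, and expand the polynomial $Q$ into monomials. There are three kinds of factors.

1. An integral $\int\psi(\zeta_i^{\ell-1},z)\,\partial^{\omega}\gamma_K(z)\,dz$, for a multi-index $\omega$, is a tame function of $\zeta_i^{\ell-1}$. It does not depend on the wiring, and we include it in the vertex function.

2. A block $B$ in (12) requires its loaded edges to have the same head index $j$ and the same tap. We identify their heads by (M1). Together with the factors $A^{1/2}$ already on these edges, the term with $\lambda_r$ equals $(A^\ell_{ij})^{r/2}$ times a tame function of $\zeta_j^{\ell-1}$. Only even $r\ge|B|$ contribute, so this is (M2).

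3. A coefficient of $\Delta$ is a constant plus terms $\sum_j(A^\ell_{ij})^{r/2}\,\Psi(\zeta_j^{\ell-1})$, with $r\ge2$ even and $\Psi$ tame. Multiplying by such a term is (M3).

No weight or pre-activation of layer $\ell$ remains. Hence we have a finite sum of connected diagrams of level $\ell-1$.

It remains to bound the error. On $\Omega_\ell$, each replacement changes (10) by $O_*(n^{-(T-1)/4})$, and all other factors are $O_*(1)$. The number of choices of $(i_v)$ is at most a fixed power of $n$. Taking $T$ large therefore makes the total error on $\Omega_\ell$ equal to $O_*(n^{-M})$.

Both the cumulant and the sum of diagrams are $O_*(n^C)$ for some $C$. By Lemma F.2, $\mathbb P(\Omega_\ell^c)$ decays faster than every power of $n$. Hölder's inequality then shows that the error on $\Omega_\ell^c$ is also $O_*(n^{-M})$. ∎

## F Two probabilistic lemmas

The first lemma concerns one row of weights. Fix a Euclidean space $E$, a positive definite operator $K$ on $E$, and integers $s,b\ge0$ and $T\ge3$. Let $\gamma_K$ be the density of $\mathcal N(0,K)$ on $E$, and put $\delta=n^{-1/4}$.

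Let $(g_j)_{j\in J}$ be deterministic vectors in $E$, with $|J|=O(n^c)$, and let $\hat K=\sum_jg_jg_j^{\mathsf T}$. Assume that
$$\max_j\|g_j\|\le\delta,\qquad\|\hat K-K\|\le\delta.\tag{11}$$
For indices $j_1,\dots,j_s\in J$, not necessarily distinct, define polynomials in $\tau$ by
$$\Delta(\tau)=\frac12\tau^{\mathsf T}(\hat K-K)\tau+\sum_{r=3}^T\frac{\lambda_r}{r!}\sum_j(\tau\cdot g_j)^r,$$
$$Q(\tau)=\Big(\sum_{q<T}\frac{\Delta(\tau)^q}{q!}\Big)\sum_\rho\prod_{B\in\rho}\ \sum_{r=|B|}^{|B|+T}\lambda_r\frac{(\tau\cdot g_{j_B})^{r-|B|}}{(r-|B|)!}.\tag{12}$$
Here $\rho$ ranges over the partitions of $[s]$ such that $t\mapsto j_t$ takes a single value $j_B$ on each block $B$. For $s=0$ the sum over $\rho$ equals one.

**Lemma F.1 (Expansion for one row).** *Let $(W_j)_{j\in J}$ satisfy Assumption 3.2, and put $z=\sum_jW_jg_j$. Then*
$$\mathbb E\big[W_{j_1}\cdots W_{j_s}\psi(z)\big]=\int_E\psi(y)\,\big(Q(-\nabla)\gamma_K\big)(y)\,dy+O(\delta^{T-1}).$$
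*The error is uniform over vectors satisfying (11), over the indices, and over Borel functions with $|\psi(y)|\le(1+\|y\|)^b$.*

*Proof.* If $E=\{0\}$, we read the integral as $\psi(0)Q(0)$, and the claim is the moment–cumulant formula. Assume now that $\dim E\ge1$.

Let $\chi$ be the characteristic function of a weight. Its derivatives are bounded. They also lie in $L^2(\mathbb R)$, by Plancherel's theorem, because the density is bounded and all moments are finite. Moreover, for some $c_0>0$,
$$|\chi(y)|\le\exp\big(-c_0\min(y^2,1)\big).\tag{13}$$
Near zero this follows from the variance being one. Elsewhere it holds because $|\chi(y)|<1$ for $y\ne0$ and $\chi$ vanishes at infinity.

Let $\nu$ be the signed measure $\nu(\cdot)=\mathbb E[W_{j_1}\cdots W_{j_s}\mathbf 1\{z\in\cdot\}]$. If $j$ occurs $s_j$ times among the indices, then
$$\hat\nu(\xi)=\int e^{\mathrm i\xi\cdot y}\,\nu(dy)=\prod_j(-\mathrm i)^{s_j}\chi^{(s_j)}(\xi\cdot g_j).$$
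Fix an integer $k>b+\dim E$ and put
$$F(\xi)=\hat\nu(\xi)-Q(\mathrm i\xi)\,e^{-\xi^{\mathsf T}K\xi/2}.$$
It suffices to show that $F$ and its derivatives up to order $k$ have $L^2$ norm $O(\delta^{T-1})$. Indeed, Plancherel's theorem then shows that $\nu-Q(-\nabla)\gamma_K$ has a density whose product with $(1+\|y\|)^k$ has $L^2$ norm $O(\delta^{T-1})$. Since $(1+\|y\|)^{b-k}\in L^2(E)$, the Cauchy–Schwarz inequality gives the lemma.

*The region $\|\xi\|\le\delta^{-1/3}$.* Here $|\xi\cdot g_j|\le\delta^{2/3}$, so $\Lambda=\log\chi$ is smooth at all these points for large $n$. Faà di Bruno's formula gives
$$\hat\nu(\xi)=e^{-\xi^{\mathsf T}K\xi/2}\,e^{\tilde\Delta(\xi)}\sum_\rho\prod_{B\in\rho}(-\mathrm i)^{|B|}\Lambda^{(|B|)}(\xi\cdot g_{j_B}),$$
where $\tilde\Delta(\xi)=\sum_j\Lambda(\xi\cdot g_j)+\xi^{\mathsf T}K\xi/2$.

By (11), $\sum_j\|g_j\|^r=O(\delta^{r-2})$ for $r\ge2$. Write $\langle\xi\rangle=1+\|\xi\|$. Taylor's theorem gives the following estimates, each of which also holds for the derivatives in $\xi$ up to order $k$.

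- $\Delta(\mathrm i\xi)=O(\delta\langle\xi\rangle^3)$, which is bounded on this region.
- $\tilde\Delta(\xi)-\Delta(\mathrm i\xi)=O(\delta^{T-1}\langle\xi\rangle^{T+1})$, which is also bounded.
- $e^{\Delta(\mathrm i\xi)}-\sum_{q<T}\Delta(\mathrm i\xi)^q/q!=O(\delta^T\langle\xi\rangle^{3T})$.
- $(-\mathrm i)^{|B|}\Lambda^{(|B|)}(\xi\cdot g_{j_B})$ is bounded. It differs from the factor of $B$ in (12), taken at $\tau=\mathrm i\xi$, by $O(\delta^{T+1}\langle\xi\rangle^{T+1})$.

Hence, on this region, $F$ and its derivatives up to order $k$ are $O(\delta^{T-1}\langle\xi\rangle^Ce^{-\xi^{\mathsf T}K\xi/2})$ for a constant $C$. This has the required $L^2$ norm.

*The region $\|\xi\|>\delta^{-1/3}$.* The coefficients of $Q$ are bounded. So the Gaussian term of $F$ and its derivatives have $L^2$ norm on this region smaller than every power of $\delta$.

For large $n$, (11) gives $\hat K\succeq c_1I$ with a constant $c_1>0$. Since $|\xi\cdot g_j|\le\delta\|\xi\|$,
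$$\sum_j\min\big((\xi\cdot g_j)^2,1\big)\ge\frac{c_1\|\xi\|^2}{\max(1,\delta^2\|\xi\|^2)}\ge c_1\delta^{-2/3}.\tag{14}$$
Also, for each unit vector $e$, some $j$ satisfies $|e\cdot g_j|\ge(c_1/|J|)^{1/2}$. Choose vectors one at a time, each time taking $e$ orthogonal to those already chosen. This yields a basis of $E$ among the $g_j$ whose determinant is at least an inverse power of $n$ in absolute value.

A derivative of $\hat\nu$ of order at most $k$ is a sum of at most $|J|^k$ products, with bounded coefficients. In each product, at most $s+k$ of the factors $\chi$ are differentiated. By a linear change of variables, the factors belonging to the basis have a product with $L^2$ norm $O(n^C)$. The remaining differentiated factors are bounded.

Removing a bounded number of terms lowers the sum in (14) by $O(1)$. So, by (13), the product of all other factors is $O(\exp(-c_0c_1\delta^{-2/3}))$. The total $L^2$ norm is again smaller than every power of $\delta$. ∎

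The second lemma verifies the hypotheses of Lemma F.1 inside the network. Define limiting states as follows. Let $\bar\zeta^0$ have the law of $u_1$. For $\ell\in[L]$, put
$$K^\ell=\sum_a\mathbb E\big[h_a^\ell(\bar\zeta^{\ell-1})h_a^\ell(\bar\zeta^{\ell-1})^{\mathsf T}\big],\qquad\bar\zeta^\ell=(\bar\zeta^{\ell-1},\bar z^\ell),$$
where $\bar z^\ell\sim\mathcal N(0,K^\ell)$ is independent of $\bar\zeta^{\ell-1}$. Let $E^\ell$ be the range of $K^\ell$, so that $K^\ell$ is positive definite on $E^\ell$. Put
$$\hat K_i^\ell=\sum_{j,a}A^\ell_{ij}\,h_a^\ell(\zeta_j^{\ell-1})h_a^\ell(\zeta_j^{\ell-1})^{\mathsf T}.$$
Let $\Omega_0$ be the whole probability space. Let $\Omega_\ell\in\mathcal G_{\ell-1}$ be the subset of $\Omega_{\ell-1}$ on which, for all $i$ and $a$,
$$h_a^\ell(\zeta_i^{\ell-1})\in E^\ell,\qquad\|h_a^\ell(\zeta_i^{\ell-1})\|\le n^{1/4},\qquad\|\hat K_i^\ell-K^\ell\|\le n^{-1/4}.$$
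On $\Omega_\ell$, every row of layer $\ell$ satisfies (11) with $E=E^\ell$ and $K=K^\ell$.

**Lemma F.2 (Stability of the covariance and its range).** *For $0\le\ell\le L$, the following hold.*

*(a) $\mathbb P(\Omega_\ell^c)=O(n^{-M})$ for every $M$.*

*(b) If $Z$ is a Borel set with $\mathbb P(\bar\zeta^\ell\in Z)=0$, then $\mathbb P(\Omega_\ell\cap\{\zeta_i^\ell\in Z\})=0$ for all $i$ and all large $n$.*

*(c) If $\psi$ is tame and $(\alpha_j)$ is a deterministic probability vector with entries at most $1/n$, then*
$$\sum_j\alpha_j\psi(\zeta_j^\ell)=\mathbb E\,\psi(\bar\zeta^\ell)+O_*(n^{-1/2}).$$

*Proof.* For $\ell=0$, parts (a) and (b) are immediate, and (c) follows from (8). Suppose that the lemma holds for $\ell-1$.

(a) Part (c) for $\ell-1$ gives
$$\hat K_i^\ell-K^\ell=O_*(n^{-1/2}).\tag{15}$$
We also have $h_a^\ell(\zeta_i^{\ell-1})=O_*(1)$. By Markov's inequality and a union bound over $N\le n^c$ channels, the two norm conditions in $\Omega_\ell$ fail with probability $O(n^{-M})$.

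If $e\perp E^\ell$, then $\sum_a\mathbb E(e\cdot h_a^\ell(\bar\zeta^{\ell-1}))^2=e^{\mathsf T}K^\ell e=0$. Hence $h_a^\ell(\bar\zeta^{\ell-1})\in E^\ell$ almost surely. By (b) for $\ell-1$, the subspace condition holds almost surely on $\Omega_{\ell-1}$.

(b) On $\Omega_\ell$, for large $n$, the vectors multiplying the weights in (5) lie in $E^\ell$ and span it. Since the weights have a density, $z_i^\ell$ has a density on $E^\ell$ given $\mathcal G_{\ell-1}$. Its conditional law is therefore absolutely continuous with respect to $\mathcal N(0,K^\ell)$.

Let $Z'$ be the set of $\zeta$ for which $\mathbb P((\zeta,\bar z^\ell)\in Z)>0$. By Fubini's theorem, $\mathbb P(\bar\zeta^{\ell-1}\in Z')=0$. By (b) for $\ell-1$, we have $\zeta_i^{\ell-1}\notin Z'$ almost surely on $\Omega_\ell$. Absolute continuity now gives (b).

(c) Given $\mathcal G_{\ell-1}$, the states $\zeta_j^\ell$ are independent. By (8), replacing each $\psi(\zeta_j^\ell)$ by its conditional mean changes the sum by $O_*(n^{-1/2})$.

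Put $\bar\psi(\zeta)=\mathbb E\,\psi(\zeta,\bar z^\ell)$, which is tame. On $\Omega_\ell$, apply Lemma F.1 with $s=0$ and $T=3$. Then $Q=1+\Delta+\Delta^2/2$. By (15) and $\lambda_3=0$, the coefficients of $\Delta$ are $O_*(n^{-1/2})$. Hence
$$\mathbb E[\psi(\zeta_j^\ell)\mid\mathcal G_{\ell-1}]=\bar\psi(\zeta_j^{\ell-1})+O_*(n^{-1/2}).$$
The event $\Omega_\ell^c$ does not affect this estimate, by (a) and Hölder's inequality. Applying (c) for $\ell-1$ to $\bar\psi$ completes the induction. ∎
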